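\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,parskip,enumerate}
\newtheorem{theorem}{{\sc Theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\B}{{\mathbb B}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\Ind}{{\mathbf 1}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{center}
{\bf\Large Exact conditions for stochastic approximation\\[2mm] in infinite dimensions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Karandikar and Rao proved that Stochastic Approximation (SA) converges in a separable Banach space when the noise is i.i.d.\ Gaussian and the step sizes are square summable. For dependent noise they needed a $p$-uniformly smooth space or an $L^p$ space.

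We give necessary and sufficient conditions, valid in every separable Banach space, for SA to converge almost surely for all noise whose conditional laws lie in prescribed sets. The conditions are a weak law of large numbers and the convergence of a series built from one dimensional variances. For conditionally Gaussian noise nothing else is assumed. For general noise we assume that the large values are negligible. As consequences, Gaussian noise can be replaced by any centred i.i.d.\ noise with finite variance, and the hypotheses in $p$-uniformly smooth spaces and in $L^1$ can be substantially weakened.
\end{abstract}

\section{Introduction}

Suppose that we seek the zero $x^*$ of a function $G$ whose values are available only with error. The Stochastic Approximation (SA) algorithm of Robbins and Monro \cite{RM} is
\[X_{n+1}=X_n-\alpha_n\bigl(G(X_n)+Z_{n+1}\bigr),\quad n\ge 0,\]
where $Z_{n+1}$ is the error. The classical conditions on the step sizes are
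\begin{equation}\label{RMc}\textstyle\sum_n\alpha_n=\infty,\qquad \sum_n\alpha_n^2<\infty.\end{equation}

Karandikar and Rao \cite{KR} studied this algorithm in a Banach space $\B$, for $G$ of contractive type. Their Theorem 1 gives almost sure convergence under \eqref{RMc} if $\B$ is separable and the noise is i.i.d.\ centred Gaussian. Their Theorem 2 treats independent martingales in a path space. Their Theorems 3 and 4 allow dependent noise in $p$-uniformly smooth spaces and in $L^p$. Each proof shows that the weighted series of the errors converges, which is much more than the algorithm needs.

Two later papers weaken the assumptions on the noise in $\R^d$. Karandikar, Rao and Vidyasagar \cite{KRV} reduce convergence to a generalized strong law and give sufficient conditions for that law. Nguyen et al.\ \cite{NNNM} show, for a wider class of functions $G$, that bounded conditional $q$-th moments and nonincreasing steps with $\sum\alpha_n^q<\infty$ suffice. There is also a pathwise theory, based on the condition of Kushner and Clark \cite{KC}. Wang, Chong and Kulkarni \cite{WCK} show that this condition is necessary and sufficient in a Hilbert space; for Banach spaces see \cite{SB}, \cite{WZ}. The pathwise theory leaves open which random errors satisfy the condition.

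In this paper we address that question in an arbitrary separable Banach space. The conditional law of $Z_{n+1}$ may be any member of a given set $\cP_n$, chosen in the light of the past. We cut time into windows on which the step sizes add up to about one. We show that SA converges for all such noise if and only if the window sums of the noise tend to zero \emph{in probability} and $\sum_k\exp(-\epsilon/v_k)<\infty$ for all $\epsilon>0$. Here $v_k$ is the largest variance that a \emph{single linear functional} can accumulate in the $k$-th window. This holds for all sets of centred Gaussian laws (Theorem \ref{T1}), and for general laws under a condition on large values (Theorem \ref{T2}). Theorems \ref{T3} and \ref{T4} give explicit conditions. In separable spaces these results contain the four theorems of \cite{KR}. We do not treat the nonseparable space $D([0,1],\R^d)$, which is also allowed in their Theorem 2.

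The criterion is modelled on the strong laws for \emph{independent} summands of Prokhorov \cite{Pr}, Kuelbs and Zinn \cite{KZ}, and Ledoux and Talagrand \cite[Chapter 7]{LT}. Their methods would handle independent additive noise. Dependent noise cannot be reduced to that case (Remark \ref{Rdep}). For it we prove an exponential bound for martingales, in the spirit of Talagrand's inequality \cite{Ta}. Related bounds are due to Pinelis \cite{Pin} in smooth spaces, to Janz \cite{Ja} in Hilbert spaces, and to Rakhlin and Sridharan \cite{RS} under growth conditions on sequential complexities. Our use of value functions follows Burkholder's method and its use in online learning (see \cite{RS}).

\section{Notations and Main Results}

Let $\B$ be a real separable Banach space and $\B_1^*$ the unit ball of its dual. As in \cite{KR}, we fix a function $G:\B\to\B$, assumed Borel, such that for some $x^*\in\B$, $0<\rho<1$ and $\theta\ge1$,
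\begin{equation}\label{G}
\|\theta^{-1}G(x)-(x-x^*)\|\le\rho\|x-x^*\|\quad\forall x\in\B.
\end{equation}
For instance, $G(x)=x-F(x)$ with $F$ a contraction. We also fix constants $\alpha_n\in(0,1)$ with $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. They need not be monotone. Put $t_n=\sum_{j<n}\alpha_j$ and define the \emph{windows}
\[I_k=\{n:k\le t_n<k+1\}=\{n_k,\ldots,n_{k+1}-1\},\quad k\ge0.\]
The sums $\sum_{n\in I_k}\alpha_n$ are less than $2$ and tend to $1$.

A \emph{noise} is a $\B$ valued sequence $\{Z_n:n\ge1\}$ adapted to a filtration $\{\F_n\}$ on some probability space. With $Y_0=y_0\in\B$ fixed, the algorithm is
\begin{equation}\label{SA}
Y_{n+1}=Y_n-\alpha_n\bigl(G(Y_n)+\lambda_nZ_{n+1}\bigr),\quad n\ge0.
\end{equation}
Here the $\lambda_n$ are real, $\F_n$ measurable, and satisfy, for some constant $C>0$,
\begin{equation}\label{lam}
|\lambda_n|\le C\bigl(1+\max_{j\le n}\|Y_j\|\bigr).
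\end{equation}

Let $\cP=\{\cP_n:n\ge0\}$ be a sequence of nonempty sets of Borel probability laws on $\B$. A noise is a \emph{$\cP$-noise} if, almost surely, the regular conditional law $\mu_n$ of $Z_{n+1}$ given $\F_n$ belongs to $\cP_n$ for all $n$. We say that \emph{SA converges on $\cP$} if $Y_n\to x^*$ almost surely for every $\cP$-noise and every choice of $\{\lambda_n\}$ as above. A law is \emph{centred} if it has a finite first moment and mean zero.

\noindent{\bf Examples:}
\begin{enumerate}[a)]
\item If each $\cP_n$ has one element, a $\cP$-noise is an independent sequence with given laws.
\item If $Z_{n+1}=H_n(Y_n,\xi_{n+1})$, with $\xi_{n+1}$ independent of $\F_n$, we may take $\cP_n$ to consist of the laws of $H_n(y,\xi_{n+1})$, $y\in\B$.
\item If $\cP_n$ consists of all centred laws with second moment at most $\sigma_n^2$, we get all martingale differences with $\E[\|Z_{n+1}\|^2|\F_n]\le\sigma_n^2$.
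\end{enumerate}

We call $\{u_k\}\subseteq[0,\infty]$ a \emph{Prokhorov sequence} if
\[\textstyle\sum_k\exp(-\epsilon/u_k)<\infty\quad\forall\epsilon>0,\]
where $\exp(-\epsilon/0)=0$. Such a sequence tends to zero. It is enough that $u_k\log k\to0$, or that $\sum_ku_k^q<\infty$ for some $q>0$.

We begin with Gaussian errors, whose covariances may now depend on time and on the past.

\begin{theorem}\label{T1}
Suppose that every law in every $\cP_n$ is centred Gaussian. Put
\[r_k=\sup_{\cP\text{-noises}}\E\Bigl\|\sum_{n\in I_k}\alpha_nZ_{n+1}\Bigr\|,\qquad
v_k=\sup_{f\in\B_1^*}\sum_{n\in I_k}\alpha_n^2\sup_{\mu\in\cP_n}\int f^2\,d\mu.\]
Then SA converges on $\cP$ if and only if $r_k\to0$ and $\{v_k\}$ is a Prokhorov sequence.

In particular, for nonzero i.i.d.\ centred Gaussian noise, SA converges if and only if $\{\sum_{n\in I_k}\alpha_n^2\}$ is a Prokhorov sequence. For nonincreasing steps this means $\alpha_n\log n\to0$.
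\end{theorem}

In $\R^d$ the sufficiency of $\alpha_n\log n\to0$ is classical, see \cite{Be}.

For general noise we assume no moments, and so we truncate. Given levels $b_k>0$, let $T_n(z)=\alpha_nz\Ind_{\{\alpha_n\|z\|\le b_k\}}$ for $n\in I_k$, and
\begin{equation}\label{v}
v_k=\sup_{f\in\B_1^*}\sum_{n\in I_k}\sup_{\mu\in\cP_n}\Var_\mu(f\circ T_n).
\end{equation}
The $v_k$ of Theorem \ref{T1} corresponds to $b_k=\infty$. Our two conditions are:
\begin{enumerate}
\item[(W)] For every $\cP$-noise and all $\F_n$ measurable $\chi_n\in[-1,1]$, the sums $\sum_{n\in I_k}\alpha_n\chi_nZ_{n+1}$ tend to $0$ in probability.
\item[(V)] $\{v_k\}$ is a Prokhorov sequence.
\end{enumerate}

\begin{theorem}\label{T2}
Let $\{b_k\}\subseteq(0,\infty)$ be a Prokhorov sequence such that, for every $\cP$-noise,
\begin{equation}\label{J}
\sum_{n\in I_k}\alpha_n\|Z_{n+1}\|\Ind_{\{\alpha_n\|Z_{n+1}\|>b_k\}}\to0\quad\text{almost surely.}
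\end{equation}
Then SA converges on $\cP$ if and only if {\rm(W)} and {\rm(V)} hold.

Such a sequence $\{b_k\}$ exists whenever, for some $q\in[1,\infty)$,
\begin{equation}\label{Jq}
\sum_n\sup_{\mu\in\cP_n}\int\min(1,\alpha_n\|z\|)^q\,\mu(dz)<\infty.
\end{equation}
Condition {\rm(V)} is automatic if \eqref{Jq} holds with $q=2$, or if the laws in $\bigcup_n\cP_n$ have bounded first moments.
\end{theorem}

The exponent in \eqref{Jq} may be arbitrarily large. For comparison, convergence always forces $\sum_n\sup_{\mu\in\cP_n}\mu(\alpha_n\|z\|>\epsilon)<\infty$ for all $\epsilon>0$, by Theorem \ref{T0}(ii) and the Borel--Cantelli lemma. We claim no criterion for non-Gaussian noise that violates \eqref{J}.

In the next result the weak law comes for free.

\begin{theorem}\label{T3}
Suppose that $\cP_n=\cP_0$ for all $n$.
\begin{enumerate}[(i)]
\item Let the laws in $\cP_0$ be centred, with $\sup_{\mu\in\cP_0}\int\|z\|^qd\mu<\infty$ and $\sum_n\alpha_n^q<\infty$ for some $q>1$. If $\cP_0$ is tight, or if $\B$ is $p$-uniformly smooth for some $p\in(1,2]$, then SA converges on $\cP$.
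\item Let $\cP_0=\{\mu\}$, and let $\alpha_n(n+1)^\gamma$ be bounded away from $0$ and $\infty$, where $0<\gamma\le1$. Then SA converges on $\cP$ if and only if $\int\|z\|^{1/\gamma}d\mu<\infty$ and $\int z\,d\mu=0$.
\end{enumerate}
\end{theorem}

A single law is tight. So (i) with $q=2$ already removes the Gaussian assumption from \cite[Theorem 1]{KR}. For real additive noise, (ii) corresponds to Chow's law for delayed sums \cite{Ch}.

Our last result allows the bounds on the noise to be random. Let $1<p\le2$, and let $\Phi:\B\to[0,\infty]$ be Borel with $\Phi(cx)=|c|\Phi(x)$ and $\Phi(0)=0$. Suppose that there is a constant $D$ such that
\begin{equation}\label{type}
\textstyle\E\|\sum_iW_i\|^p\le D\sum_i\E\,\Phi(W_i)^p
\end{equation}
for all finite $\B$ valued martingale difference sequences $\{W_i\}$. If $\B$ is $p$-uniformly smooth, \eqref{type} holds with $\Phi=\|\cdot\|$, see \cite{Pis}. Hence it also holds in $\B=L^s([0,1],\R^d)$, $1\le s\le p$, with $\Phi$ the $L^p$ norm.

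\begin{theorem}\label{T4}
Assume \eqref{type}. Let $Z_{n+1}=M_{n+1}+R_{n+1}$, where $\{M_n\}$ is an $\{\F_n\}$ martingale difference sequence. Suppose that almost surely
\begin{gather*}
\sum_{n\in I_k}\alpha_n\|R_{n+1}\|\to0,\qquad
\sum_{n\in I_k}\alpha_n^p\,\E[\Phi(M_{n+1})^p|\F_n]\to0,\\
\sum_n\alpha_n^2\,\E[\|M_{n+1}\|^2|\F_n]<\infty.
\end{gather*}
Then $Y_n\to x^*$ almost surely.
\end{theorem}

\begin{remark}\rm
Theorems 3 and 4 of \cite{KR} follow from Theorem \ref{T4}, with $M_{n+1}$ their truncated and centred noise. For the former take $\Phi=\|\cdot\|$; for the latter take $p=2$ and $\Phi$ the $L^2$ norm. Their Theorem 2 in $C([0,1],\R^d)$ follows from our Theorem \ref{T2}. Indeed, Doob's inequality gives \eqref{Jq} with $q=2$ and $\E\|\sum_{n\in I_k}\alpha_nZ_{n+1}\|\to0$. Then \eqref{mean} below, applied to the positive and negative parts of $\chi_n$, gives (W).
\end{remark}

\begin{remark}\rm
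In Example c) with $\B$ $p$-uniformly smooth, Theorem \ref{T4} replaces the condition $\sum_n\alpha_n^p\sigma_n^p<\infty$ of \cite{KR} by
\[\textstyle\sum_{n\in I_k}\alpha_n^p\sigma_n^p\to0\quad\text{and}\quad\sum_n\alpha_n^2\sigma_n^2<\infty.\]
In $\ell^p$ both are necessary, by Theorem \ref{T0}(ii) applied to independent symmetric noise. For the first, let $Z_{n+1}$ be $\pm\sigma_n$ times the $n$-th unit vector. For the second, let it be $\pm\alpha_n^{-1}$ times a fixed unit vector with total probability $\min(1,\alpha_n^2\sigma_n^2)$, and $0$ otherwise.
\end{remark}

\begin{remark}\rm
Theorem \ref{T1} gains even in $\ell^2$. Let $\alpha_n=(n+2)^{-\gamma}$ with $0<\gamma\le1$, and let $\{d_n\}$ be nondecreasing positive integers. Let $\cP_n$ consist of the centred Gaussian laws whose covariance has norm at most $1$ and trace at most $d_n$. Then $v_k=\sum_{n\in I_k}\alpha_n^2$, and $r_k^2$ is of the order of $\sum_{n\in I_k}\alpha_n^2d_n$. So SA converges on $\cP$ exactly when $d_n=o(n^\gamma)$. Convergence of the series $\sum_n\alpha_nZ_{n+1}$ for all $\cP$-noises would require $\sum_nd_nn^{-2\gamma}<\infty$.
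\end{remark}

\begin{remark}\label{Rdep}\rm
It is not enough to test independent noise, as the familiar threshold example of online learning shows. In $c_0$ let $z^j=(1,\ldots,1,0,\ldots)$, with $j$ ones. Let $\cP_n$ consist of the laws of $gz^j$, $j\ge1$, with $g$ standard normal, and assume \eqref{RMc}. Write $Z_{n+1}=g_{n+1}z^{j_n}$.

If the $j_n$ are nonrandom, sorting them and using Doob's inequality gives $\E\|\sum_{n\in I_k}\alpha_nZ_{n+1}\|^2\le4\sum_{n\in I_k}\alpha_n^2$. So SA converges for this noise, by Theorem \ref{T1}.

Now choose the $j_n$ by bisection, starting in each window from $\{1,\ldots,2^{|I_k|}\}$. Let $j_n$ be the last point of the left half. Keep that half if $g_{n+1}>0$, and the right half otherwise. At the surviving coordinate the window sum equals $\sum_{n\in I_k}\alpha_ng_{n+1}^+$. Hence $r_k\not\to0$, and SA does not converge on $\cP$.
\end{remark}

\section{The Deterministic case}

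Call a sequence $\{e_n\}\subseteq\B$ \emph{negligible} if
\[\eta_k:=\max_{m\in I_k}\Bigl\|\sum_{n=n_k}^me_n\Bigr\|\to0.\]
This is the Kushner--Clark condition. Part (i) below extends \cite[Theorem 5]{KR}, where $\sum_ne_n$ is assumed to converge. The treatment of $\psi_n$ by partial summation is taken from there; see also \cite{KRV}.

\begin{theorem}\label{T0}
(i) Let $x_{n+1}=x_n-\alpha_nG(x_n)-\psi_ne_n$, where $\psi_n=1+\max_{j\le n}\|x_j\|$. If $\{e_n\}$ is negligible, then $x_n\to x^*$.

(ii) Let $x_{n+1}=x_n-\alpha_nG(x_n)-e_n$. If $x_n\to x^*$, then $\{e_n\}$ is negligible.
\end{theorem}

{\bf Proof:} (i) Put $u_n=x_n-x^*$, $\beta_n=\theta\alpha_n$ and $y_n=u_n-\theta^{-1}G(x_n)$. Then $\|y_n\|\le\rho\|u_n\|$ and
\[u_{n+1}=(1-\beta_n)u_n+\beta_ny_n-\psi_ne_n.\]
Take $k$ so large that $\beta_n\le1$ on $I_k$. For $n_k\le n\le n_{k+1}$ put $s_n=\sum_{j=n_k}^{n-1}\psi_je_j$ and $w_n=u_n+s_n$. Since $\psi_j$ is positive and nondecreasing, partial summation gives $\|s_n\|\le2\eta_k\psi_n$. For $n\in I_k$ we have $w_{n+1}=(1-\beta_n)w_n+\beta_n(s_n+y_n)$, and so
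\[\|w_{n+1}\|\le\bigl(1-(1-\rho)\beta_n\bigr)\|w_n\|+2\beta_n\|s_n\|.\]
As $\sum_{n\in I_k}\beta_n\le2\theta$, it follows that for $n_k\le n\le n_{k+1}$,
\begin{equation}\label{d1}
\|u_n\|\le\exp\bigl(-(1-\rho)\theta(t_n-t_{n_k})\bigr)\|u_{n_k}\|+(8\theta+2)\eta_k\psi_n.
\end{equation}
Let $\kappa=\exp(-(1-\rho)\theta/2)$ and $K=(8\theta+2)(1+(1-\kappa)^{-1})$. Given $\eta>0$, choose $l$ such that \eqref{d1}, $\eta_k\le\eta$ and $t_{n_{k+1}}-t_{n_k}\ge\frac12$ hold for all $k\ge l$. Iterating \eqref{d1},
\begin{equation}\label{d2}
\|u_n\|\le\kappa^{k-l}\|u_{n_l}\|+K\eta\psi_n,\qquad n\in I_k,\ k\ge l.
\end{equation}
With $\eta=1/(2K)$ this gives $\psi_n\le\psi_{n_l}+\|x^*\|+\|u_{n_l}\|+\psi_n/2$, so $\sup_n\psi_n<\infty$. Now \eqref{d2} gives $\limsup_n\|u_n\|\le K\eta\sup_n\psi_n$ for every $\eta>0$.

(ii) We have $\sum_{n=n_k}^me_n=x_{n_k}-x_{m+1}-\sum_{n=n_k}^m\alpha_nG(x_n)$, and $\|G(x_n)\|\le2\theta\|x_n-x^*\|\to0$ by \eqref{G}.\qed

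\section{The Martingale case}

Here we estimate the noise within one window. Let $\cQ_0,\ldots,\cQ_{N-1}$ be nonempty sets of centred laws on $\B$. A \emph{strategy} is a random sequence $W_1,\ldots,W_N$ in which the conditional law $\nu_n$ of $W_{n+1}$ given $(W_1,\ldots,W_n)$ is selected from a finite subset of $\cQ_n$ by a Borel function of $(W_1,\ldots,W_n)$. The first lemma is a standard dynamic programming argument.

\begin{lemma}\label{DP}
Let $c:\bigcup_n\cQ_n\to[0,\infty)$, and suppose that
\[r:=\sup_{\text{strategies}}\E\Bigl[\Bigl\|\sum_{n<N}W_{n+1}\Bigr\|-\sum_{n<N}c(\nu_n)\Bigr]<\infty.\]
Let $E$ be a separable Banach space and $L:\B\to E$ a linear map of norm at most $1$. Let $U_N:E\to\R$ be convex and $1$-Lipschitz, with $U_N(Lz)\le\|z\|$ for all $z$. Define
\begin{equation}\label{bell}
U_n(x)=\sup_{\nu\in\cQ_n}\Bigl[\int U_{n+1}(x+Lz)\,\nu(dz)-c(\nu)\Bigr],\quad n<N.
\end{equation}
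Then each $U_n$ is finite, convex and $1$-Lipschitz, and $U_0(0)\le r$.
\end{lemma}

{\bf Proof:} Take independent variables with law $\nu$ at time $n$ and fixed laws at the other times. Jensen's inequality shows that $\int\|z\|d\nu-c(\nu)$ is bounded above on $\cQ_n$. The first three properties now follow by backward induction.

Fix $\eta>0$. Suppose $W_1,\ldots,W_n$ have been constructed, and let $X=L(W_1+\cdots+W_n)$, which is integrable. Write $H_\nu(x)$ for the bracket in \eqref{bell}. The $H_\nu$ are $1$-Lipschitz and $E$ is separable, so $U_n=\sup_iH_{\nu^i}$ for some sequence $\nu^i\in\cQ_n$. By monotone convergence, $\E\max_{i\le m}H_{\nu^i}(X)\ge\E U_n(X)-\eta$ for some $m$. Let $\nu_n$ be the first law attaining this maximum, and draw $W_{n+1}$ from it. Then
\[\E[U_{n+1}(X+LW_{n+1})-c(\nu_n)]\ge\E U_n(X)-\eta.\]
Summing over $n$ gives $r\ge U_0(0)-N\eta$.\qed

The next lemma is the main step. Each increment is retained only with probability $\frac14$. What this saves in the mean pays for the nonlinear part of the fluctuation, so that only the variances of the coordinates remain.

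\begin{lemma}\label{step}
Let $U:\R^J\to\R$ be convex and nondecreasing in each coordinate, with $U(x+(t,\ldots,t))=U(x)+t$ for all $x,t$. Let $\xi$ be a centred random vector and $w=(\E\xi_j^2)_{j\le J}$. Let $\delta$ be independent of $\xi$, with $\P(\delta=1)=\frac14$ and $\P(\delta=0)=\frac34$. Let $h>0$. Suppose either that $\max_j|\xi_j|\le b$ with $4hb\le1$, or that $\xi$ is Gaussian. Then for all $x$,
\begin{equation}\label{one}
\E\exp\bigl(hU(x+\delta\xi-hw)\bigr)\le\exp\bigl(h\,\E U(x+\xi)\bigr).
\end{equation}
\end{lemma}

{\bf Proof:} The assumptions imply that $U$ is $1$-Lipschitz for the maximum norm and that its subgradients are probability vectors.

Consider the bounded case. Let $y=x-hw$ and let $\pi$ be a subgradient of $U$ at $y$. Write
\[\Delta=U(y+\xi)-U(y)=\pi\cdot\xi+R.\]
Then $|\Delta|\le b$, $0\le R\le2b$, and $g:=\E\Delta=\E R\ge0$. Therefore
\[\E\Delta^2\le2\,\E(\pi\cdot\xi)^2+2\,\E R^2\le2\,\pi\cdot w+4bg.\]
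Using $e^u\le1+u+u^2$ for $|u|\le1$, and $4hb\le1$, we get
\[\E e^{h(U(y+\delta\xi)-U(y))}=1+\tfrac14\E(e^{h\Delta}-1)
\le1+\tfrac14(hg+h^2\E\Delta^2)\le\exp\bigl(\tfrac h2(g+h\,\pi\cdot w)\bigr).\]
On the other hand, monotonicity and convexity give, respectively,
\[\E U(x+\xi)\ge\E U(y+\xi)=U(y)+g,\qquad \E U(x+\xi)\ge U(x)\ge U(y)+h\,\pi\cdot w.\]
Averaging these, $U(y)+\frac12(g+h\,\pi\cdot w)\le\E U(x+\xi)$. This proves \eqref{one}.

In the Gaussian case write $\xi=A\Gamma$, with $\Gamma$ standard normal in $\R^J$. Row $j$ of the matrix $A$ has Euclidean length $\sqrt{w_j}$. We use the dual form, due to Bobkov and G\"otze \cite{BG}, of Talagrand's Gaussian transportation inequality: for Lipschitz $\phi:\R^J\to\R$,
\[\E e^{Q\phi(\Gamma)}\le e^{\E\phi(\Gamma)},\qquad Q\phi(u)=\inf_{u'}\bigl\{\phi(u')+\tfrac12|u'-u|^2\bigr\}.\]
Take $\phi(u)=hU(x+Au)$. For each $j$,
\[(Au'-Au)_j\ge-\sqrt{w_j}\,|u'-u|\ge-\tfrac h2w_j-\tfrac1{2h}|u'-u|^2.\]
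Hence $Q\phi(u)\ge hU(x+Au-hw/2)\ge hU(x+Au-hw)$. This proves \eqref{one} with $\delta$ replaced by $1$. With $\delta$ replaced by $0$ it holds because $U(x-hw)\le U(x)\le\E U(x+\xi)$.\qed

\begin{lemma}\label{exp}
Suppose $r:=\sup_{\text{strategies}}\E\|\sum_{n<N}W_{n+1}\|<\infty$. Let $\{W_n\}$ be any $\{\F_n\}$ adapted sequence for which the conditional law $\nu_n$ of $W_{n+1}$ given $\F_n$ lies in $\cQ_n$ almost surely. Let $\chi_n\in[0,1]$ be $\F_n$ measurable, and put $S_m=\sum_{n<m}\chi_nW_{n+1}$. Then
\begin{equation}\label{mean}\E\|S_N\|\le r.\end{equation}
Suppose further that $\sum_n\sup_{\nu\in\cQ_n}\int f^2d\nu\le v<\infty$ for all $f\in\B_1^*$. Suppose also that all the laws are carried by the ball of radius $b$, or that all are Gaussian, in which case we put $b=0$. Then for $h>0$ with $4hb\le1$, and for $t>0$,
\begin{gather}
\E\exp(h\|S_N\|/4)\le\exp(hr+h^2v),\label{mgf}\\
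\P\Bigl(\max_{m\le N}\|S_m\|\ge4(r+t)\Bigr)\le\exp\Bigl(-\frac{t^2}{4v+8bt}\Bigr).\label{tail}
\end{gather}
\end{lemma}

{\bf Proof:} By Jensen's inequality all the laws have first moment at most $r$, so $\{S_m\}$ is a martingale. We use Lemma \ref{DP} with $c=0$. For $\nu\in\cQ_n$ the function $\chi\mapsto\int U_{n+1}(x+\chi Lz)\,\nu(dz)$ is convex, and is smallest at $\chi=0$ because $\nu$ is centred. Thus
\begin{equation}\label{chi}
\int U_{n+1}(x+\chi Lz)\,\nu(dz)\le U_n(x),\qquad0\le\chi\le1.
\end{equation}
Take first $E=\B$, $L$ the identity and $U_N=\|\cdot\|$. By \eqref{chi}, $U_n(S_n)$ is a supermartingale, and \eqref{mean} follows.

Next choose $f_j\in\B_1^*$ with $\|z\|=\sup_jf_j(z)$ for all $z$. Take $E=\R^J$ with the maximum norm, $L=(f_1,\ldots,f_J)$ and $U_N(x)=\max_jx_j$. By backward induction, every $U_n$ satisfies the assumptions of Lemma \ref{step}. On an enlarged probability space, let $\delta_1,\ldots,\delta_N$ be independent copies of $\delta$, independent of $\F_N$. Put $\zeta_0=0$ and
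\[\zeta_{n+1}=\zeta_n+\delta_{n+1}\chi_nLW_{n+1}-hw_n,\qquad w_n=\Bigl(\chi_n^2\int f_j^2\,d\nu_n\Bigr)_{j\le J}.\]
Apply Lemma \ref{step} conditionally on $\F_n$ and $\delta_1,\ldots,\delta_n$, and then use \eqref{chi}. This shows that $\exp(hU_n(\zeta_n))$ is a supermartingale. Hence $\E\exp(hU_N(\zeta_N))\le e^{hr}$.

The $j$-th coordinate of $\E[\zeta_N|\F_N]$ is at least $f_j(S_N)/4-hv$. By Jensen's inequality,
\[\E\exp\Bigl(\tfrac h4\max_{j\le J}f_j(S_N)-h^2v\Bigr)\le e^{hr}.\]
Letting $J\to\infty$ gives \eqref{mgf}.

By Doob's inequality, the probability in \eqref{tail} is at most $\exp(-ht+h^2v)$. Take $h=t/(2v+4bt)$, for which $4hb\le1$ and $hv\le t/2$. (If $v=0$, then $S_m=0$ and there is nothing to prove.)\qed

\section{Proofs of Main Results}

{\em Proof of Theorems \ref{T1} and \ref{T2}}:\\
We prove the two criteria together. In the Gaussian case put $b_k=\infty$ and $b_k'=0$. In the setting of Theorem \ref{T2} put $b_k'=2b_k$. In both cases \eqref{J} holds, $v_k$ is given by \eqref{v}, and $\{b_k'\}$ is a Prokhorov sequence.

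Let $m_n(\mu)=\int T_n\,d\mu$. For a $\cP$-noise write
\begin{equation}\label{dec}
\alpha_nZ_{n+1}=W_{n+1}+m_n(\mu_n)+\widehat W_{n+1},\qquad W_{n+1}=T_n(Z_{n+1})-m_n(\mu_n).
\end{equation}
Then \eqref{J} says that $\sum_{n\in I_k}\|\widehat W_{n+1}\|\to0$ almost surely. In the Gaussian case $m_n(\mu_n)$ and $\widehat W_{n+1}$ vanish.

Let $\cQ_n$ be the set of laws of $T_n-m_n(\mu)$ under $\mu$, for $\mu\in\cP_n$. For $n\in I_k$ these laws are either all Gaussian or all carried by the ball of radius $b_k'$. Let $r_k$ be the supremum of $\E\|\sum_{n\in I_k}W_{n+1}\|$ over strategies for $\{\cQ_n:n\in I_k\}$.

Any choice of one strategy for each window is realised by a $\cP$-noise. To see this, attach to each of the finitely many laws used at time $n$ a law $\mu\in\cP_n$ that induces it, and draw $Z_{n+1}$ from that $\mu$. Together with \eqref{mean}, this shows that in the Gaussian case $r_k$ is the quantity in Theorem \ref{T1}.

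{\em Step 1: {\rm(W)} and {\rm(V)} imply that}
\[a_k:=\sup_{f\in\B_1^*}\sum_{n\in I_k}\sup_{\mu\in\cP_n}|f(m_n(\mu))|\to0.\]
In the Gaussian case $a_k=0$. Otherwise $a_k$ is finite. Choose $f_k\in\B_1^*$, nonrandom $\mu_n\in\cP_n$ and signs $\chi_n$ with $\sum_{n\in I_k}\chi_nf_k(m_n(\mu_n))\ge a_k/2$. Take independent noise with these laws. Apply $\chi_nf_k$ to \eqref{dec} and sum over $I_k$. The left side tends to $0$ in probability by (W). So does the sum of the $\widehat W$ terms, by \eqref{J}. The sum of the $W$ terms has mean $0$ and variance at most $v_k\to0$. Hence $a_k\to0$.

{\em Step 2: {\rm(W)} and {\rm(V)} imply that $r_k\to0$.}
Suppose $r_k>\eta>0$ for infinitely many $k$. For each such $k$, choose finite subsets of the $\cQ_n$, $n\in I_k$, for which the corresponding supremum $r_k'$ exceeds $\eta$. Note that $r_k'<\infty$. Choose a strategy for these subsets whose sum $S^{(k)}$ satisfies $\E\|S^{(k)}\|\ge r_k'/2$.

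For large $k$ we have $4b_k'\le\eta$ and $v_k\le\eta^2$. So \eqref{mgf}, applied to the finite subsets with $h=1/r_k'$, gives
\[\E\exp\bigl(\|S^{(k)}\|/(4r_k')\bigr)\le e^2.\]
Thus the variables $\|S^{(k)}\|/r_k'$ are uniformly integrable, with means at least $\frac12$. Now realise these strategies by one $\cP$-noise. By \eqref{dec}, (W), \eqref{J} and Step 1, $S^{(k)}\to0$ in probability. Since $r_k'>\eta$, this is a contradiction.

{\em Step 3: if $a_k\to0$, $r_k\to0$ and {\rm(V)} holds, then SA converges on $\cP$.}
Given a $\cP$-noise and $\{\lambda_n\}$, put
\begin{equation}\label{norm}
\psi_n=1+\max_{j\le n}\|Y_j\|,\qquad\chi_n=\lambda_n/(C\psi_n).
\end{equation}
Then $\chi_n$ is $\F_n$ measurable, and $|\chi_n|\le1$ by \eqref{lam}. By Theorem \ref{T0}(i) with $e_n=C\alpha_n\chi_nZ_{n+1}$, it suffices to show that $\{\alpha_n\chi_nZ_{n+1}\}$ is almost surely negligible.

The sequence $\{\chi_n\widehat W_{n+1}\}$ is negligible by \eqref{J}. The sequence $\{\chi_nm_n(\mu_n)\}$ is negligible because its partial sums in $I_k$ have norm at most $a_k$. For the remaining term, fix $t>0$ and apply \eqref{tail} to the positive and negative parts of $\chi_n$. For all large $k$ we have $r_k\le t$, and so
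\[\P\Bigl(\max_{m\in I_k}\Bigl\|\sum_{n=n_k}^m\chi_nW_{n+1}\Bigr\|\ge16t\Bigr)
\le2\exp\Bigl(-\frac{t^2}{8v_k}\Bigr)+2\exp\Bigl(-\frac{t}{16b_k'}\Bigr).\]
The right side is summable in $k$. The Borel--Cantelli lemma completes this step.

{\em Step 4: if SA converges on $\cP$, then {\rm(W)} and {\rm(V)} hold.}
Taking $\lambda_n=\chi_n$ and using Theorem \ref{T0}(ii), we see that the sums in (W) tend to $0$ almost surely.

For (V), choose $f_k\in\B_1^*$ and nonrandom $\mu_n\in\cP_n$ such that
\[s_k:=2\sum_{n\in I_k}\Var_{\mu_n}(f_k\circ T_n)\ge\min(v_k,1).\]
Let $\{Z_n\}$ and $\{Z_n'\}$ be independent copies of the independent noise with these laws. Put
\[\xi_k=\sum_{n\in I_k}f_k\bigl(T_n(Z_{n+1})-T_n(Z_{n+1}')\bigr).\]
The $\xi_k$ are independent and have variances $s_k$. By the preceding paragraph and \eqref{J}, they tend to $0$ almost surely. Hence
\begin{equation}\label{BC}
\textstyle\sum_k\P(|\xi_k|>\eta)<\infty\quad\forall\eta>0.
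\end{equation}
Each $\xi_k$ is either normal or a sum of independent centred variables bounded by $b_k'$. In both cases $\E\xi_k^4\le3s_k^2+(b_k')^2s_k$. Let $\Lambda=\{k:s_k>b_k'\}$. For large $k\in\Lambda$ we get $\E\xi_k^4\le4s_k^2$, so $\P(\xi_k^2>s_k/2)\ge\frac1{16}$ by the Paley--Zygmund inequality. Thus $s_k\to0$ along $\Lambda$.

We now use Kolmogorov's lower exponential bound \cite[Lemma 8.1]{LT}. It gives absolute constants $c_1,c_2>0$ with the following property. If $\xi$ is a finite sum of independent centred variables bounded by $b$, and $\xi$ has variance $s>0$, then
\[\P(\xi>\eta)\ge\exp(-\eta^2/s)\quad\text{whenever }\eta\ge c_1\sqrt s\text{ and }\eta b\le c_2s.\]
Increasing $c_1$ if needed, the same bound holds for a centred normal $\xi$ whenever $\eta\ge c_1\sqrt s$. For fixed $\eta\le c_2$, it therefore applies to $\xi_k$ for all large $k\in\Lambda$. By \eqref{BC}, $\sum_{k\in\Lambda}\exp(-\eta^2/s_k)<\infty$ for all small $\eta>0$. Outside $\Lambda$ we have $s_k\le b_k'$. So $\{s_k\}$ is a Prokhorov sequence. In particular $s_k\to0$, hence $v_k\le s_k$ for large $k$, and (V) follows.

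Steps 1 to 4 prove both criteria. We turn to the remaining assertions.

{\em The i.i.d.\ Gaussian case.} Put $u_k=\sum_{n\in I_k}\alpha_n^2$, which tends to $0$. The window sum has the law of $\sqrt{u_k}\,Z_1$, so $r_k\to0$. Also $v_k$ is a fixed positive multiple of $u_k$. This gives the stated criterion.

Let the steps be nonincreasing. Then $\frac12\alpha_{n_{k+1}}\le u_k\le2\alpha_{n_k}$ for large $k$, so the criterion says that $\{\alpha_{n_k}\}$ is a Prokhorov sequence. A nonincreasing summable sequence is $o(1/k)$. Hence the criterion is equivalent to $\alpha_{n_k}\log k\to0$, that is, to $\alpha_n\log t_n\to0$. Finally $n\alpha_n\le t_n\le n$, so
\[0\le\alpha_n(\log n-\log t_n)\le\alpha_n\log(1/\alpha_n)\to0.\]

{\em Condition \eqref{Jq}.} Let $\tau_k$ be the part of the sum in \eqref{Jq} over $n\in I_k$, and put $b_k=(\tau_k+2^{-k})^{1/(2q)}$. Since $\sum_kb_k^{2q}<\infty$, this is a Prokhorov sequence. Once $b_k\le1$, Markov's inequality gives
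\[\sum_{n\in I_k}\sup_{\mu\in\cP_n}\mu(\alpha_n\|z\|>b_k)\le\tau_kb_k^{-q}\le\sqrt{\tau_k}.\]
By successive conditioning, the probability that $\alpha_n\|Z_{n+1}\|>b_k$ for two different $n\in I_k$ is at most $\tau_k$. So almost surely, for large $k$, the sum in \eqref{J} has at most one nonzero term. Also $\alpha_nZ_{n+1}\to0$ almost surely, because $\sum_n\min(1,\alpha_n\|Z_{n+1}\|)^q$ has finite mean. This proves \eqref{J}.

If $q=2$, then $v_k\le\tau_k$ once $b_k\le1$. If the first moments are bounded by $K$, then $\int\|T_n\|^2d\mu\le K\alpha_nb_k$, and so $v_k\le2Kb_k$. In either case (V) holds.\qed

{\em Proof of Theorem \ref{T3}}:\\
We first prove (i) and the sufficiency in (ii). In (i), condition \eqref{Jq} is clear. In (ii) it holds with $q=2/\gamma$, because
\[\textstyle\sum_{n\ge1}\min(1,n^{-\gamma}x)^{2/\gamma}\le2x^{1/\gamma},\quad x\ge0.\]
In both cases the first moments are bounded. By Theorem \ref{T2}, only (W) has to be checked.

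We use the approximation argument familiar from Mourier's strong law. Fix $\eta>0$. We claim that there is a bounded Borel map $\phi:\B\to\B$ with $\sup_{\mu\in\cP_0}\int\|z-\phi(z)\|d\mu\le\eta$, whose values lie in a subspace where \eqref{type} holds with $\Phi=\|\cdot\|$.

If $\B$ is $p$-uniformly smooth, take $\phi(z)=z\Ind_{\{\|z\|\le K\}}$ with $K$ large. In the other cases there is a compact set $H$ with $\sup_\mu\int_{H^c}\|z\|d\mu\le\eta/2$. This follows from tightness, using H\"older's inequality in (i) and dominated convergence in (ii). Let $\phi$ vanish off $H$ and send each point of $H$ to the first nearest point of a finite $\eta/2$-net of $H$. Its values span a finite dimensional space, where \eqref{type} holds with $p=2$. This proves the claim.

Split $Z_{n+1}$ into $\phi(Z_{n+1})$ and $Z_{n+1}-\phi(Z_{n+1})$, and centre both parts conditionally on $\F_n$. Since $\E[Z_{n+1}|\F_n]=0$, we obtain
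\[\E\Bigl\|\sum_{n\in I_k}\alpha_n\chi_nZ_{n+1}\Bigr\|\le2\sup_z\|\phi(z)\|\Bigl(D\sum_{n\in I_k}\alpha_n^p\Bigr)^{1/p}+4\eta.\]
The first term tends to $0$ as $k\to\infty$, and $\eta$ is arbitrary. So (W) holds.

For the necessity in (ii), take $\lambda_n=1$. By Theorem \ref{T0}(ii), $\{\alpha_nZ_{n+1}\}$ is almost surely negligible, and in particular tends to $0$. The Borel--Cantelli lemma gives $\sum_n\P(\|Z_1\|>1/\alpha_n)<\infty$, so $\E\|Z_1\|^{1/\gamma}<\infty$. By the sufficiency part and Theorem \ref{T0}(ii), $\{\alpha_n(Z_{n+1}-\E Z_1)\}$ is also almost surely negligible. Hence $\{\alpha_n\E Z_1\}$ is negligible, which forces $\E Z_1=0$.\qed

{\em Proof of Theorem \ref{T4}}:\\
Define $\chi_n$ by \eqref{norm}. The sequence $\{\alpha_n\chi_nR_{n+1}\}$ is almost surely negligible. By Theorem \ref{T0}(i), it remains to prove the same for $W_{n+1}=\alpha_n\chi_nM_{n+1}$. Let $\nu_n$ be the conditional law of $W_{n+1}$ given $\F_n$.

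Fix $\epsilon>0$. Let $\cQ$ be the set of centred laws $\nu$ for which
\[c(\nu):=D\epsilon^{1-p}\int\Phi^p\,d\nu<\infty.\]
Apply Lemma \ref{DP} on the window $I_k$, with every $\cQ_n=\cQ$, $E=\B$, $L$ the identity, and the norm as terminal function. Since $s\le\epsilon+\epsilon^{1-p}s^p$ for $s\ge0$, \eqref{type} shows that $r\le\epsilon$. We obtain $1$-Lipschitz functions $U_m^k$, $n_k\le m\le n_{k+1}$, with $U^k_{n_k}(0)\le\epsilon$. The point mass at $0$ belongs to $\cQ$ and has cost $0$, so $U^k_m\ge\|\cdot\|$.

Put $S_m^k=\sum_{n=n_k}^{m-1}W_{n+1}$, and for $n\in I_k$ let
\[\Delta_{n+1}=U_{n+1}^k(S_{n+1}^k)-\E[U_{n+1}^k(S_{n+1}^k)|\F_n].\]
These are real martingale differences. The Lipschitz property gives
\[\E[\Delta_{n+1}^2|\F_n]\le\alpha_n^2\,\E[\|M_{n+1}\|^2|\F_n].\]
The right side is almost surely summable, so $\sum_n\Delta_{n+1}$ converges almost surely.

Almost surely, for all large $k$, we have $\nu_n\in\cQ$ for every $n\in I_k$. For such $k$ and $n$, \eqref{bell} gives $U^k_{n+1}(S^k_{n+1})\le U^k_n(S^k_n)+c(\nu_n)+\Delta_{n+1}$. Therefore
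\[\|S_m^k\|\le U_m^k(S_m^k)\le\epsilon+\sum_{n\in I_k}c(\nu_n)+\sum_{n=n_k}^{m-1}\Delta_{n+1},\qquad n_k\le m\le n_{k+1}.\]
Both sums tend to $0$ as $k\to\infty$, the second uniformly in $m$. Thus $\limsup_k\max_m\|S_m^k\|\le\epsilon$ almost surely. Letting $\epsilon\downarrow0$ along a sequence completes the proof.\qed

\end{document}
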